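\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,tcolorbox}
\usepackage{fullpage,times,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\L{\mathtt{L}}
\def\C{\mathtt{C}}
\def\s{\mathtt{s}}
\def\Robl{\mathtt{R}^{\mathrm{obl}}}
\def\Rada{\mathtt{R}^{\mathrm{ada}}}
\tcbset{rounded corners,colback=white,boxrule=1.5pt,arc=5pt}

\title{List Mistake Trees and the Regret of Bandit Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic online classification in which the learner is told only whether its prediction was correct. Erez, Cohen, Koren, Mansour and Moran (2024) found the worst-case regret among classes of a given size. They asked which structural parameter should replace the size, and proposed the list star number.

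We answer this question using mistake trees in which an edge may carry a list of labels. Requiring each node to have at least $r$ other edges per label in its list gives a dimension $\C_r(\H)$. We prove that the optimal regret of \emph{every} finite class $\H$ over $T$ rounds is
\[\min\Bigl\{T,\ \min_{r\geq 1}\bigl(\C_r(\H)+\sqrt{rT}\bigr)\Bigr\},\]
up to factors polylogarithmic in $\lvert\H\rvert$ and $T$. For infinite classes the formula holds up to logarithmic factors and one factor of the Littlestone dimension. We also show that the list star number is not the only barrier: no polynomial in it can take the place of $\lvert\H\rvert$. For Littlestone classes it does determine which of the dimensions $\C_r$ are finite.
\end{abstract}

\section{Introduction}

A classifier is often evaluated by someone who will confirm or reject its answer but will not supply the right one. A user accepts or dismisses a suggested tag, and a rater marks a proposed category as right or wrong. \citet*{KST08} formalized this situation as bandit multiclass classification. The main difficulty is that the value of a label is discovered only by trying it, and the number of labels $K$ may be huge.

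The algorithm EXP4 of \citet{ACFS02} has regret $O(\sqrt{KT\log\lvert\H\rvert})$ with respect to a finite class $\H$. \citet{DH13} replaced $\log\lvert\H\rvert$ by the Littlestone dimension, at a logarithmic cost, and pointed out the gap of $\sqrt K$ between their bound and the full-information lower bound. \citet{RRSMT24} replaced $K$ by the largest number of labels that $\H$ uses at a single point. Building on work of \citet{BCL18} on sparse bandits, \citet*{ECKMM24} exploited the fact that only one label is correct in each round. They showed that the worst-case regret among classes of a given size is
\begin{equation}\label{eq:erez}
\widetilde\Theta\Bigl(\min\bigl\{\lvert\H\rvert+\sqrt T,\ \sqrt{KT\log\lvert\H\rvert}\bigr\}\Bigr).
\end{equation}

Equation~\ref{eq:erez} does not say which classes pay the factor $\sqrt K$. The first open problem of \citet{ECKMM24} is to refine it in terms of the structure of $\H$. They extracted from their lower bound the \emph{list star number}, an extension of the star number of \citet{HY15}. They asked whether it is the only barrier, and in particular whether it can replace $\lvert\H\rvert$ in the upper bound.

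\begin{tcolorbox}
\begin{center}Guiding Questions\end{center}
\begin{itemize}
\item Which combinatorial property of a class determines its regret under bandit feedback?
\item Is the list star number that property?
\end{itemize}
\end{tcolorbox}

Our approach has a parallel in list online learning. \citet*{MSTY23} showed that the obstruction to predicting with short lists is a mistake tree whose nodes are wider than the lists. They matched such trees with a lazy list learner, and passed to the agnostic case through an online cover. Our proof has analogous ingredients. A bandit learner outputs one label, but it has two lists to keep track of: the labels that currently pay well, and the labels that are still worth trying. Exploration is expensive when the second list is much longer than the first, and our trees measure how long this can last.

Lists were used to shrink the label space in PAC learning by \citet{BCDMY22}, and in realizable PAC learning with bandit feedback by \citet{HMMS26}. Mistake bounds under bandit feedback are studied by \citet{DSBS15} and \citet{FHMM24}.

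\subsection{Our Contribution}

\paragraph{Characterization (Theorems~\ref{thm:char} and~\ref{thm:quant}).}
We define the comb dimensions $\C_1\geq\C_2\geq\cdots$ and show that the optimal regret is governed by $\min_r(\C_r+\sqrt{rT})$. The two terms of Equation~\ref{eq:erez} come from the endpoints $r=1$ and $r=K$. For each finite class, our bounds match up to factors polylogarithmic in $\lvert\H\rvert$ and $T$. For infinite classes a factor of the Littlestone dimension also separates them. The lower bound uses an oblivious adversary. The upper bound holds against adaptive adversaries; it uses the minimax theorem and does not give an efficient algorithm.

\paragraph{The List Star Number (Theorems~\ref{thm:nostar} and~\ref{thm:star}).}
We construct classes whose list star numbers are all logarithmic and whose regret is $\Omega(\sqrt{KT})$. This answers the second question negatively. A qualitative version of the proposal does hold: in the leading term of the regret bound, $K$ can be replaced by the least list size at which the star number is finite.

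\paragraph{Relation to Earlier Techniques.}
Combs whose lists are singletons are a variant of the policy eluder sequences of \citet{FRSX21}, and Proposition~\ref{prop:noisy} is a list analogue of the counting lemma of \citet{RVR13}. Theorem~\ref{thm:nostar} shows that longer lists are indispensable. Our lower bound extends the construction of \citet{ECKMM24} to such lists. The random construction and the Ramsey argument in Section~\ref{sec:starproofs} are modeled on the comparison of star number and eluder dimension by \citet{LKFS22}.

The upper bound passes to a Bayesian problem, as in \citet{BDKP15} and \citet{LS19}. It uses a form of inverse gap weighting \citep{AL99,FK21}, and it explores a hypothesis less often as it falls behind, as in \citet{AHKLLS14}.

\subsection{Organization}
Section~\ref{sec:def} fixes the model and defines the dimension. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:future} lists open questions.

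\section{Definitions and Background}\label{sec:def}

Let $\X$ be a domain, let $\Y$ be a set of $K<\infty$ labels, and let $\H\subseteq\Y^\X$ contain at least two functions. For $V\subseteq\H$ write $V(x)=\{h(x):h\in V\}$. Put $w=\max_x\lvert\H(x)\rvert$, so that $2\leq w\leq K$. Throughout, $r$ and $k$ are positive integers and $T\geq2$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\paragraph{Bandit Classification.}
In round $t=1,\ldots,T$ the adversary selects $(x_t,y_t)$ and shows $x_t$. The learner draws a prediction $\hat y_t$ and observes $1[\hat y_t=y_t]$. The expected regret is
\[\E\Bigl[\max_{h\in\H}\sum_{t=1}^T1[h(x_t)=y_t]-\sum_{t=1}^T1[\hat y_t=y_t]\Bigr].\]
An oblivious adversary fixes the sequence in advance. An adaptive adversary may let $(x_t,y_t)$ depend on $\hat y_1,\ldots,\hat y_{t-1}$. We denote the two minimax values by $\Robl_T(\H)\leq\Rada_T(\H)$. The minimax pseudo-regret studied by \citet{ECKMM24} lies between them.

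\paragraph{Mistake Trees and Online Covers.}
In a mistake tree each internal node carries a point, and its outgoing edges carry distinct labels. The tree is shattered by $\H$ if each branch agrees with some $h\in\H$. Following \citet{MSTY23}, $\L_k(\H)$ is the supremum of the depths of shattered complete $(k+1)$-ary trees. In particular $\L_1$ is the Littlestone dimension. Set
\[\ell=\min\bigl\{\ln\lvert\H\rvert,\ \L_1(\H)\ln(wT)\bigr\}\geq\ln2.\]
An online function $f$ maps $x_1,\ldots,x_t$ to a label, which we abbreviate to $f_t$. We use the following known fact.

\begin{lemma}[\citealp{BPS09,DSBS15}]\label{lem:cover}
If $\ell<\infty$, there is a family $\F$ of at most $e^\ell$ online functions with the following property. For all $x_1,\ldots,x_T$ and $h\in\H$, some $f\in\F$ satisfies $f_t=h(x_t)$ for all $t\leq T$.
\end{lemma}

One may take either $\H$ itself or the cover of \citet[Proposition~1]{MSTY23} for lists of size one. After the labels of each $\H(x)$ are renamed into $\{1,\ldots,w\}$, that cover has size at most $\sum_{i\leq\L_1}\binom Ti(w-1)^i\leq(wT)^{\L_1}$.

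\paragraph{List Star Number.}
The $k$-list star number $\s_k(\H)$ is the supremum of all $s$ for which there are points $x_1,\ldots,x_s$ and hypotheses $h_0$ and $h_{i,1},\ldots,h_{i,k}$ ($i\leq s$) in $\H$ with two properties. Each $h_{i,j}$ agrees with $h_0$ on all of these points except $x_i$. The labels $h_0(x_i),h_{i,1}(x_i),\ldots,h_{i,k}(x_i)$ are distinct.

\paragraph{Combs.}
We now allow an edge of a mistake tree to carry a list. A hypothesis follows such an edge if its label is in the list. A comb is a tree in which the list edges form a single branch, the spine, and all other edges lead to leaves.

\begin{definition}[Comb Dimension]
An \emph{$r$-comb} is a finite sequence of nodes $(x_i,A_i,B_i)_{i=1}^n$, where $x_i\in\X$ and $A_i,B_i\subseteq\Y$ are disjoint nonempty sets with
\[\lvert B_i\rvert\geq r\lvert A_i\rvert.\]
We call $A_i$ the list of node $i$, and $\sum_i\lvert B_i\rvert$ the \emph{weight} of the comb. The comb is \emph{shattered} by $\H$ if:
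\begin{enumerate}
\item some $h_0\in\H$ satisfies $h_0(x_i)\in A_i$ for all $i$;
\item for every $i$ and $b\in B_i$, some $h_{i,b}\in\H$ satisfies $h_{i,b}(x_i)=b$ and $h_{i,b}(x_j)\in A_j$ for all $j<i$.
\end{enumerate}
The dimension $\C_r(\H)$ is the supremum of the weights of shattered $r$-combs. The empty comb has weight $0$.
\end{definition}

Deleting nodes from a shattered comb leaves it shattered, and $\C_r$ is non-increasing in $r$. We record three more properties.
\begin{itemize}
\item The hypotheses $h_0$ and $h_{i,b}$ are all distinct, so $\C_1\leq\lvert\H\rvert-1$.
\item A shattered node has $\lvert\H(x_i)\rvert\geq r+1$, so $\C_r=0$ for $r\geq w$. For $r<w$ a single node gives $\C_r\geq w-1$. In both cases
\begin{equation}\label{eq:w}
w\leq\C_r+r.
\end{equation}
\item A $k$-list star gives a shattered $k$-comb with singleton lists. So does any branch of a shattered $(k+1)$-ary tree. Hence $\C_k\geq k\cdot\max\{\s_k,\L_k\}$.
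\end{itemize}

\section{Results}\label{sec:results}

\subsection{Warmup: A Lazy List Learner}

Consider first a problem without bandit feedback. In each round we are given a point $x_t$ and a nonempty list $A_t$, and we wish to name every further label used by a hypothesis that has followed all earlier lists. The learner in Figure~\ref{fig:lazy} outputs a list containing these labels. Like the List SOA of \citet{MSTY23}, it changes its state only in rounds in which it fails. Here a failure is an output that is too long.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf Lazy List Learner}\end{center}
\textbf{Parameter:} a ratio $r$. \qquad \textbf{Initialize:} $V=\H$.

For $t=1,2,\ldots$
\begin{enumerate}
\item Get a point $x_t$ and a nonempty list $A_t$.
\item Output $Q_t=V(x_t)\setminus A_t$.
\item If $\lvert Q_t\rvert>r\lvert A_t\rvert$, pay $\lvert Q_t\rvert$ and set $V\leftarrow\{h\in V:h(x_t)\in A_t\}$.
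\end{enumerate}
\end{tcolorbox}
\caption{The lazy list learner.}\label{fig:lazy}
\end{figure}

\begin{prop}\label{prop:lazy}
On every input sequence, the lazy list learner pays at most $3\C_r(\H)$ in total.
\end{prop}

The lists stay short on average even if hypotheses may violate some of the earlier lists.

\begin{prop}[Lists with a Violation Budget]\label{prop:noisy}
Let $(x_t,A_t,\nu_t)_{t=1}^T$ be any sequence with $\emptyset\neq A_t\subseteq\Y$ and $\nu_t\in[0,1]$. For $D\geq1$ let
\[P_t=\Bigl\{h(x_t):h\in\H,\ \sum_{s<t}\nu_s1[h(x_s)\notin A_s]\leq D\Bigr\}.\]
Then for every $r$,
\[\sum_t\nu_t\lvert P_t\rvert\leq12D\,\C_r(\H)+(2r+1)\sum_t\nu_t\lvert A_t\rvert.\]
\end{prop}

\subsection{Bandit Regret}

\subsubsection{Characterization}

Define
\[\Lambda_T(\H)=\min\Bigl\{T,\ \min_{r\geq1}\bigl(\C_r(\H)+\sqrt{rT}\bigr)\Bigr\}.\]

\begin{theorem}[Optimal Regret]\label{thm:char}
For every class $\H$ and every horizon $T$,
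\[\Omega\bigl(\Lambda_T(\H)\bigr)\leq\Robl_T(\H)\leq\Rada_T(\H)\leq O\bigl(\Lambda_T(\H)\cdot(\ell+\log T)\log T\bigr).\]
In particular, for a finite class the ratio between the two bounds is $O(\log(\lvert\H\rvert T)\log T)$.
\end{theorem}

Some dependence on $\ell$ is necessary. Binary classes have $\C_2=0$, and their regret is $\Omega(\sqrt{\L_1T})$ for $T\geq\L_1$ \citep{BPS09}.

\subsubsection{Quantitative Bounds}

\begin{theorem}\label{thm:quant}
The following hold for every class $\H$ and every horizon $T$.
\begin{enumerate}
\item\label{item:upper} {\bf Upper Bound.} For every $r\geq1$,
\[\Rada_T(\H)=O\Bigl(\sqrt{r\ell T}+\C_r(\H)\,(\ell+\log T)\log T\Bigr).\]
\item\label{item:lower} {\bf Lower Bound.} For every $r\geq4$,
\[\Robl_T(\H)\geq\frac1{17}\min\Bigl\{T,\ \C_r(\H),\ \bigl\lfloor\sqrt{rT/2}\bigr\rfloor\Bigr\}.\]
\end{enumerate}
\end{theorem}

Taking $r=w$ in Item~\ref{item:upper} recovers the bounds of \citet{ACFS02}, \citet{DH13} and \citet{RRSMT24} in our setting. Taking $r=1$ recovers the bound $\widetilde O(\lvert\H\rvert+\sqrt T)$.

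The upper bound rests on the following idea. By minimax duality the learner may be assumed to know the conditional distribution of $y_t$. The most probable label then has, in every round, a predicted reward at least that of any hypothesis. If this label has probability $\nu_t$, then at most $2/\nu_t$ labels are within a factor of two of it, and they form the list $A_t$. Each time a hypothesis leaves $A_t$, the predicted lead over it grows by at least $\nu_t/2$. A large lead pays for a coarse estimate of that hypothesis, so its labels need to be tried only rarely. Trying a label costs at most $\nu_t$, and Proposition~\ref{prop:noisy} bounds the total cost.

\paragraph{An Example.}
Intermediate values of $r$ give rates that earlier bounds miss. Let $\X=\mathbb N$ and $\Y=[m]\times\{0,\ldots,k\}$, so $K=m(k+1)$. For $g\in[m]$, $z\in\X$ and $b\in[k]$, include the hypothesis that equals $(g,b)$ at $z$ and $(g,0)$ elsewhere, and call $g$ its group. This class is infinite, with $\L_1\leq2$ and $w=K$, so the bounds cited above give $\widetilde O(\sqrt{KT})$. Its regret is in fact
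\[\widetilde\Theta\bigl(\min\{T,\ K+\sqrt{kT}\}\bigr).\]
To see this, note that $\s_k=\infty$, hence $\C_k=\infty$, and that $\C_r\geq K-1$ for $r<K$. It remains to check that $\C_{2k}\leq2K$. In a shattered $2k$-comb, let $\Gamma_i$ be the set of groups containing a hypothesis that follows $A_1,\ldots,A_{i-1}$. Every label of $B_i$ comes from a group in $\Gamma_i$. A group in $\Gamma_{i+1}$ has a label in $A_i$, and therefore at most $k$ labels in $B_i$. Thus $\lvert B_i\rvert\leq k\lvert A_i\rvert+(k+1)\lvert\Gamma_i\setminus\Gamma_{i+1}\rvert$. Since $k\lvert A_i\rvert\leq\lvert B_i\rvert/2$, summing over $i$ bounds the weight by $2(k+1)m$.

\subsection{The List Star Number}

The barrier identified by \citet{ECKMM24} is the quantity $\sigma(\H)=\max_k k\,\s_k(\H)$, which is at most $K\s_1(\H)$.

\begin{theorem}[Stars Are Not the Only Barrier]\label{thm:nostar}
For every even $k$ and every $n\geq2$ there is a class $\H$ with $nk$ hypotheses and $K=k+2$ labels such that:
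\begin{enumerate}
\item Every shattered comb with singleton lists has at most $6\log_2(nk)+2$ nodes. In particular, $\sigma(\H)=O(k\log(nk))$.
\item $\Robl_T(\H)=\Omega(\sqrt{kT})$ for all $k\leq T\leq n^2k$.
\end{enumerate}
\end{theorem}

Fix a positive integer $p$, and take $n=k^p$ and $T=k^{2p+1}$. The regret is $\Omega(k^{p+1})$, whereas $\sigma^p+\sqrt{\L_1T}=\widetilde O(k^{p+1/2})$. So no upper bound of the form $\widetilde O(\mathrm{poly}(\sigma)+\sqrt{\L_1T})$ holds, even if $\widetilde O$ hides powers of $\log\lvert\H\rvert$.

\begin{theorem}[Critical List Size]\label{thm:star}
Suppose $\L_1(\H)<\infty$. Then for every $r$, $\C_r(\H)<\infty$ if and only if $\s_r(\H)<\infty$. Consequently, if $k^\star$ is the least $k$ with $\s_k(\H)<\infty$, then for all sufficiently large $T$,
\[\Omega\bigl(\sqrt{k^\star T}\bigr)\leq\Robl_T(\H)\leq\Rada_T(\H)\leq O\bigl(\sqrt{k^\star\ell T}\bigr).\]
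\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{The Lazy List Learner}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
Suppose the learner pays in rounds $t_1<\cdots<t_n$, with $n\geq1$. At the start of round $t_i$, the set $V$ consists of the hypotheses that follow $A_{t_1},\ldots,A_{t_{i-1}}$. Every label in $Q_{t_i}$ is attained at $x_{t_i}$ by one of them. Moreover $V$ is nonempty at the start of round $t_n$. Hence $(x_{t_i},A_{t_i},Q_{t_i})_{i<n}$ is a shattered $r$-comb, and the first $n-1$ payments total at most $\C_r$.

The last payment satisfies $r<\lvert Q_{t_n}\rvert\leq w$. Therefore $\C_r\geq w-1\geq1$, and this payment is at most $2\C_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
Select each round $t$ independently with probability $\pi_t=\nu_t/(2D)$, and run the lazy list learner on the selected rounds. For every $t$, selected or not, let $V_t$ be its state before round $t$ and put $Q_t=V_t(x_t)\setminus A_t$.

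Fix $a\in P_t\setminus A_t$ and a hypothesis $h$ witnessing $a\in P_t$. This hypothesis can be removed only in a selected round $s$ with $h(x_s)\notin A_s$. By a union bound, $\Pr[h\notin V_t]\leq D/(2D)=1/2$. Hence $\E\lvert Q_t\rvert\geq\frac12\lvert P_t\setminus A_t\rvert$.

If round $t$ is selected, the payment in it is at least $\lvert Q_t\rvert-r\lvert A_t\rvert$. Its selection is independent of $Q_t$, so Proposition~\ref{prop:lazy} gives
\[\sum_t\frac{\nu_t}{2D}\Bigl(\frac12\lvert P_t\setminus A_t\rvert-r\lvert A_t\rvert\Bigr)\leq3\C_r.\]
Multiply by $4D$ and use $\lvert P_t\rvert\leq\lvert P_t\setminus A_t\rvert+\lvert A_t\rvert$.
\end{proof}

\subsection{Upper Bound}

We prove Item~\ref{item:upper} of Theorem~\ref{thm:quant}. We may assume that $\C_r<\infty$. Since the regret never exceeds $T$, we may also assume that $r\ell\leq T$.

\subsubsection{Reduction to a Known Prior}

A \emph{prior} is a finitely supported distribution over deterministic adaptive adversaries.

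\begin{lemma}\label{lem:minimax}
Suppose that for every prior some learner has expected regret at most $B$ against an adversary drawn from it. Then $\Rada_T(\H)\leq B$.
\end{lemma}

\begin{proof}
Describe a learner by the probabilities with which it predicts $\hat y_1,\ldots,\hat y_t$ when shown given points $x_1,\ldots,x_t$ and given feedback in the first $t-1$ rounds. The valid descriptions are those satisfying the linear consistency constraints: summing over $\hat y_t$ gives the probability of the prefix, and the empty prefix has probability $1$. They form a closed convex subset of a product of copies of $[0,1]$, which is compact. Against a deterministic adversary, the expected regret is a linear function of finitely many coordinates.

For any finite set of deterministic adversaries, the minimax theorem now gives one learner with expected regret at most $B$ against each of them. By compactness, one learner achieves this against all deterministic adversaries, and hence also against randomized ones.
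\end{proof}

Fix a prior. Let $\I_t$ denote what the learner knows before predicting in round $t$, namely $x_1,\ldots,x_t$ and the earlier predictions and feedback. The posterior given $\I_t$ is the prior conditioned on the adversaries consistent with $\I_t$. It determines the quantities
\[\mu_t(a)=\Pr[y_t=a\mid\I_t],\qquad\nu_t=\max_a\mu_t(a),\qquad g_t(a)=\nu_t-\mu_t(a).\]
The \emph{lead} over $h$ after $t$ rounds is $G_t(h)=\sum_{s\leq t}g_s(h(x_s))$. It is non-decreasing in $t$ and at most $T$. Figure~\ref{fig:bandit} defines the learner.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf List Exploration}\end{center}
\textbf{Parameters:} $Z=8w+\sqrt{rT/\ell}$ and $J=\lceil\log_2T\rceil$. For $i=0,\ldots,J$,
\[Z_i=2^iZ,\qquad D_i=8Z_i(\ell+2i+2).\]
For $t=1,\ldots,T$
\begin{enumerate}
\item Get $x_t$ and compute $\mu_t$.
\item For each $i$, form the list $P_{t,i}=\{h(x_t):h\in\H,\ G_{t-1}(h)\leq D_i\}$.
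\item Give each label $a$ the mass
\[u_t(a)=\frac{\mu_t(a)}{2+Zg_t(a)/4}+\sum_{i=0}^J\frac2{Z_i}1[a\in P_{t,i}].\]
\item Complete $u_t$ to a distribution $q_t$ by adding the remaining mass to a maximizer of $\mu_t$. Predict $\hat y_t\sim q_t$.
\end{enumerate}
\end{tcolorbox}
\caption{The bandit learner for a known prior.}\label{fig:bandit}
\end{figure}

Step 4 is legitimate because $\sum_au_t(a)\leq\frac12+4w/Z\leq1$. Given $\I_t$, the prediction $\hat y_t$ is independent of the adversary that was drawn, and in particular of $y_t$.

\subsubsection{The Reward of the Learner}

\begin{lemma}\label{lem:learner}
\[\E\sum_t1[\hat y_t=y_t]\geq\E\sum_t\nu_t-\frac{(24r+4)T}Z-384\,\C_r\,(J+1)(\ell+J+2).\]
\end{lemma}

\begin{proof}
The mass added in Step 4 goes to a label with $g_t=0$, and $g_t\leq\nu_t$ everywhere. Hence
\[\Pr[\hat y_t=y_t\mid\I_t]=\nu_t-\sum_au_t(a)g_t(a)\geq\nu_t-\frac4Z-\sum_{i=0}^J\frac2{Z_i}\nu_t\lvert P_{t,i}\rvert.\]
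Let $A_t=\{a:\mu_t(a)\geq\nu_t/2\}$. This list is nonempty, and $\nu_t\lvert A_t\rvert\leq2$ because $\mu_t$ sums to one. Also $\nu_t1[a\notin A_t]\leq2g_t(a)$ for every $a$. So on every run, $P_{t,i}$ is contained in the list $P_t$ of Proposition~\ref{prop:noisy} with $D=2D_i$. That proposition gives
\[\sum_t\nu_t\lvert P_{t,i}\rvert\leq24D_i\C_r+6rT.\]
Multiply by $2/Z_i$ and sum over $i$, using $\sum_i1/Z_i\leq2/Z$ and $\sum_iD_i/Z_i=8(J+1)(\ell+J+2)$.
\end{proof}

\subsubsection{The Reward of the Best Hypothesis}

We must compare the actual reward of a hypothesis with the reward that $\mu_t$ predicts for it. Their difference need not be a martingale, since $\mu_t$ is not conditioned on the labels that the learner missed. We therefore use two supermartingales, with respect to two filtrations.

Let $\F$ be the cover from Lemma~\ref{lem:cover}. For $f\in\F$ and $0\leq i\leq J$, put $\varepsilon_t=1/(q_t(f_t)Z_i)$ if $q_t(f_t)Z_i\geq2$, and $\varepsilon_t=0$ otherwise. Thus $\varepsilon_t\in[0,\frac12]$ is determined by $\I_t$. Define
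\[\xi_t=\varepsilon_t\Bigl(1[y_t=f_t]-(1+2\varepsilon_t)\mu_t(f_t)\Bigr),\qquad S(f,i)=\sum_{t=1}^Tq_t(f_t)\,\xi_t.\]

\begin{lemma}\label{lem:two}
For every $f$ and $i$ we have $\E\,e^{S(f,i)/2}\leq1$.
\end{lemma}

\begin{proof}
Let $U_t=1-1[\hat y_t=f_t]\,\xi_t$, which is at least $\frac12$, and set
\[M=\prod_tU_t^{-1},\qquad M'=\prod_tU_t\,e^{q_t(f_t)\xi_t}.\]
Since $MM'=e^{S(f,i)}$, by Cauchy--Schwarz it suffices to show that $\E M\leq1$ and $\E M'\leq1$.

The learner knows $U_t$ at the end of round $t$, because it sees $1[y_t=f_t]$ whenever $\hat y_t=f_t$. Abbreviate $\mu=\mu_t(f_t)$, $\varepsilon=\varepsilon_t$ and $v=\varepsilon(1+2\varepsilon)\mu$. Then
\[\E\Bigl[\frac1{1-\xi_t}\Bigm|\I_t\Bigr]=\frac\mu{1+v-\varepsilon}+\frac{1-\mu}{1+v}=\frac1{1+v}\Bigl(1+\frac{\varepsilon\mu}{1+v-\varepsilon}\Bigr)\leq1,\]
where we used $1/(1-\varepsilon)\leq1+2\varepsilon$. As $\hat y_t$ and $y_t$ are independent given $\I_t$, we get $\E[U_t^{-1}\mid\I_t]\leq1$. Therefore $\E M\leq1$.

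Next condition on $\I_t$ together with the adversary that was drawn. This determines $y_1,\ldots,y_t$, and hence $\xi_t$ and all earlier factors of $M'$. The prediction $\hat y_t$ still has distribution $q_t$. The $t$'th factor of $M'$ thus has conditional expectation $(1-q_t(f_t)\xi_t)e^{q_t(f_t)\xi_t}\leq1$. Therefore $\E M'\leq1$.
\end{proof}

\begin{lemma}\label{lem:best}
\[\E\max_{h\in\H}\sum_t1[h(x_t)=y_t]\leq\E\sum_t\nu_t+\frac{4T}Z+Z(2\ell+3).\]
\end{lemma}

\begin{proof}
Let
\[\Xi=\sum_{i=0}^J\sum_{f\in\F}Z_i\max\{S(f,i)-2\ell-4i,\ 0\}.\]
We have $\max\{z,0\}\leq2e^{z/2}$ and $\lvert\F\rvert\leq e^\ell$. So Lemma~\ref{lem:two} gives $\E\,\Xi\leq2Z\sum_i(2e^{-2})^i\leq3Z$.

Now fix a run and any $h\in\H$. Choose $f\in\F$ with $f_t=h(x_t)$ for all $t$. Let $i$ be the least index with $G_T(h)\leq D_i$; it exists since $D_J\geq T$. The lead is non-decreasing, so $f_t\in P_{t,i}$ for all $t$. Consequently $q_t(f_t)Z_i\geq2$ and $q_t(f_t)\varepsilon_t=1/Z_i$ in every round. This gives the identity
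\[\sum_t1[h(x_t)=y_t]=Z_iS(f,i)+\sum_t(1+2\varepsilon_t)\mu_t(f_t).\]
The first term of $u_t$ ensures that
\[2\varepsilon_t\mu_t(f_t)\leq\frac{2\mu_t(f_t)}{q_t(f_t)Z}\leq\frac4Z+\frac{g_t(f_t)}2.\]
Substituting this and $\mu_t(f_t)=\nu_t-g_t(f_t)$, we obtain
\[\sum_t1[h(x_t)=y_t]\leq\sum_t\nu_t+\frac{4T}Z+\Xi+\Bigl[Z_i(2\ell+4i)-\frac{G_T(h)}2\Bigr].\]
If $i=0$, the bracket is at most $2Z\ell$. If $i\geq1$, then $G_T(h)>D_{i-1}=2Z_i(2\ell+4i)$ and the bracket is negative. Maximize over $h$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}, Item~\ref{item:upper}]
By Lemmas~\ref{lem:minimax}, \ref{lem:learner} and~\ref{lem:best},
\[\Rada_T(\H)\leq\frac{(24r+8)T}Z+Z(2\ell+3)+384\,\C_r\,(J+1)(\ell+J+2).\]
The first two terms are $O(\sqrt{r\ell T}+w\ell)$. By Equation~\ref{eq:w} and the assumption $r\ell\leq T$, we have $w\ell\leq\C_r\ell+\sqrt{r\ell T}$.
\end{proof}

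\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:quant}, Item~\ref{item:lower}]
Let $R$ be the minimum in the statement. It is an integer, and we may assume $R\geq1$. Consider a learner whose expected regret is at most $\rho$ on every fixed sequence. We show that $\rho\geq R/17$.

Suppose first that $w>R$. Take $x$ with $\lvert\H(x)\rvert=w$, draw $y$ uniformly from $\H(x)$, and repeat $(x,y)$ in all rounds. The learner finds $y$ within $t$ guesses with probability at most $t/w$. Hence $\rho\geq\sum_{t=1}^R(1-\frac t{R+1})=R/2$.

Now suppose that $w\leq R$. Take a shattered $r$-comb of weight at least $R$, and keep its shortest prefix of weight at least $R$. Write $a_i=\lvert A_i\rvert$ and $k_i=\lvert B_i\rvert$. Each $k_i$ is less than $w$, so $R\leq\sum_ik_i\leq2R$.

\paragraph{The null sequence.}
There is one block for each node, in order. Block $i$ presents $x_i$ for $Ra_i$ rounds. The blocks fit within the horizon, since $\sum_iRa_i\leq2R^2/r\leq T$. The labels are independent. In block $i$, a label is uniform on $A_i$ with probability $\frac13$ and uniform on $B_i$ with probability $\frac23$. The rounds after the last block repeat $(x_1,h_0(x_1))$.

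In block $i$, each label of $A_i$ has probability $1/(3a_i)$. Each label of $B_i$ has probability $2/(3k_i)\leq1/(6a_i)$, because $r\geq4$. Thus $h_0$ predicts a most probable label in every round. Let $N_{i,b}$ be the expected number of times the learner predicts $b$ in block $i$, and let $N_i=\sum_{b\in B_i}N_{i,b}$. Comparing the learner with $h_0$ gives $\sum_iN_i/(6a_i)\leq\rho$. Since $\sum_ik_i\geq R$, we can fix $i$ and then $b\in B_i$ such that
\begin{equation}\label{eq:rare}
N_{i,b}\leq\frac{N_i}{k_i}\leq\frac{6\rho a_i}R.
\end{equation}

\paragraph{The planted sequence.}
Modify the null sequence as follows. In block $i$, replace each label that lies in $B_i$ by $b$, independently with probability $1/a_i$. In all rounds after block $i$, present $(x_i,b)$.

Run the learner on both sequences with the same internal randomness. Up to the end of block $i$, the runs coincide until their feedback first differs. This requires a round of block $i$ in which a replacement occurs and the null run predicts either $b$ or the replaced label. The prediction of the null run is independent of that round's label and replacement. By a union bound and Equation~\ref{eq:rare}, the feedback differs during block $i$ with probability at most
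\[\frac2{3a_i}N_{i,b}+\frac2{3a_ik_i}N_i\leq\frac{8\rho}R.\]
The expected number of predictions of $b$ in block $i$ of the planted run is therefore at most
\[N_{i,b}+\frac{8\rho}R\cdot Ra_i\leq14\rho a_i.\]

Compare the planted run with $h_{i,b}$. Before block $i$ this hypothesis follows the lists, and after block $i$ it is always correct. Those rounds contribute nonnegative expected regret. In block $i$ it predicts $b$, which has probability at least $2/(3a_i)$, while every other label has probability at most $1/(3a_i)$. Hence
\[\rho\geq\frac{Ra_i-14\rho a_i}{3a_i}=\frac{R-14\rho}3,\]
which gives $\rho\geq R/17$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
The upper bound follows from Item~\ref{item:upper} of Theorem~\ref{thm:quant} and the trivial bound $T$.

For the lower bound, let $r_0$ be the least $r$ with $\C_r\leq\sqrt{rT}$. It exists because $\C_w=0$, and $\Lambda_T\leq\min\{T,2\sqrt{r_0T}\}$. If $r_0\geq5$, apply Item~\ref{item:lower} with $r=r_0-1$. Since $\C_r>\sqrt{rT}$, this gives $\Robl_T=\Omega(\min\{T,\sqrt{r_0T}\})$.

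If $r_0\leq4$, it suffices to show $\Robl_T=\Omega(\sqrt T)$, which is classical. Repeat a point on which two hypotheses differ, and label it by fair coin flips between their two values. The learner's expected reward is at most $T/2$, and that of the better hypothesis is $T/2+\Omega(\sqrt T)$.
\end{proof}

\subsection{The List Star Number}\label{sec:starproofs}

\begin{proof}[Proof of Theorem~\ref{thm:nostar}]
Let $\X=[n]$ and $\Y=\{0,1\}\cup B$, where $B$ is a set of $k$ further labels. For $z\in[n]$ and $b\in B$ define $h_{z,b}(z)=b$, and call $z$ the special point of $h_{z,b}$. All other values of all these hypotheses are independent fair bits. Let $\H$ consist of these $N=nk$ functions.

Whatever the bits are, $(z,\{0,1\},B)_{z<n}$ is a shattered $(k/2)$-comb, whose spine is followed by any $h_{n,b}$. Hence $\C_r\geq(n-1)k$ for $r\leq k/2$, and
\[\Lambda_T\geq\min\bigl\{T,\ (n-1)k,\ \sqrt{kT/2}\bigr\}.\]
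This is at least $\frac12\sqrt{kT}$ when $k\leq T\leq n^2k$. The second item now follows from Theorem~\ref{thm:char}.

For the first item let $m=\lfloor6\log_2N\rfloor+2$, and suppose a shattered comb with singleton lists has $m+1$ nodes. Choose one witness $h_i$ for each node. Then $h_i(x_i)\neq h_0(x_i)$, and $h_i(x_j)=h_0(x_j)$ for $j<i$. These conditions force the points to be distinct, and the hypotheses too. Delete one node so that none of the remaining $m$ points is special for $h_0$.

Fix a choice of $m$ such points and of the indices of $m+1$ distinct hypotheses, and condition on $h_0$. Each of the $\binom m2$ required equalities is either impossible or prescribes the value of a separate fair bit. There are at most $n^mN^{m+1}\leq N^{3m}$ choices. So such a comb exists with probability at most $N^{3m}2^{-m(m-1)/2}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Since $\C_r\geq r\s_r$, we only need to show that $\C_r=\infty$ implies $\s_r=\infty$. A node has weight at most $K$, so there are shattered $r$-combs with arbitrarily many nodes. By deleting nodes we may assume that all nodes of a comb carry the same pair $(A,B)$.

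Color each pair of nodes $j<i$ by the vector $\bigl(h_{i,b}(x_j),h_{j,b}(x_i)\bigr)_{b\in B}$. By Ramsey's theorem, for every $m$ we obtain a shattered $r$-comb with $m$ nodes and labels $\alpha_b\in A$, $\beta_b\in\Y$ such that
\[h_{i,b}(x_j)=\begin{cases}\alpha_b&j<i,\\ b&j=i,\\ \beta_b&j>i.\end{cases}\]
Let $d=\L_1(\H)$ and take $m\geq2^{d+2}$. Suppose $\alpha_b\neq\beta_b$ for some $b$. Then the hypotheses $h_{i,b}$ with even $i$ act as thresholds on the points $x_j$ with odd $j$. Binary search among $2^{d+1}$ of them gives a shattered binary tree of depth $d+1$, a contradiction. Hence $\alpha_b=\beta_b$ for all $b$.

As $\lvert B\rvert\geq r\lvert A\rvert$, there are $r$ labels $b\in B$ with the same value of $\alpha_b$. The corresponding hypotheses $h_{i,b}$ with $i<m$ form an $r$-list star on $x_1,\ldots,x_{m-1}$, centered at $h_{m,b}$ for any one of these labels. Since $m$ is arbitrarily large, $\s_r=\infty$.

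Finally, $\C_r=\infty$ for $r<k^\star$, so $\Lambda_T\geq\sqrt{k^\star T}$ once $T\geq k^\star$. This gives the lower bound. For the upper bound, apply Item~\ref{item:upper} of Theorem~\ref{thm:quant} with $r=k^\star$. For a fixed class, its second term grows at most like $\log^2T$.
\end{proof}

\section{Future Research}\label{sec:future}

\begin{enumerate}
\item Can the factor $\ell$ that multiplies $\C_r$ in Theorem~\ref{thm:quant} be removed? More ambitiously, can the regret of every Littlestone class be determined up to factors polylogarithmic in $K$ and $T$ alone?
\item Is there an explicit learner, which does not go through a prior, that attains Theorem~\ref{thm:quant}?
\item Our lower bound presents the nodes of a comb in order. For i.i.d.\ examples, is the regret governed by the unordered variant, in which $h_{i,b}$ must follow the lists at all other nodes?
\item What is the corresponding dimension when the learner and the hypotheses both output lists, and the feedback concerns only the labels in the predicted list?
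\end{enumerate}

\end{document}
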